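# The Limit of Parsimonious Least Norm Approximation by Exponentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sharp limits are established on how well a corrupted linear system $Ax=b+\sigma p$ can be solved with few nonzero elements, when the columns of $A$ are decaying exponentials sampled at $m$ equally spaced points and $p$ is standard Gaussian noise. The lower bounds hold for all such matrices at once, even if the columns are chosen after the data are seen. For $b=0$, the least 1-norm residual attainable with $k$ nonzero elements is $(1+o(1))\,\sigma\sqrt{2/\pi}\,(m-k)$ in probability as $m-k\to\infty$. To first order, no choice of $k$ exponentials does better than erasing the first $k$ samples. When $A$ has rank $m$ and $b$ is a combination of boundedly many columns, it follows that the exact solutions of the parsimonious least norm problem of Bradley, Mangasarian and Rosen jump from $m-O(1)$ to $o(m)$ nonzero elements at one explicit parameter value. Exact interpolation of the noise takes $m-O(1)$ decaying exponentials, and $m-\Theta(\sqrt{\log m})$ if growing ones are also allowed. All these orders hold in probability.

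**Keywords** Minimal cardinality, least norm approximation, exponential sums, real rank

## 1 Introduction

Fitting exponentials to equally spaced noisy measurements leads to the linear system

$$Ax=b+\sigma p,\qquad A_{ij}=z_j^{\,i},\quad i=0,\dots,m-1,\quad j=1,\dots,n. \tag{1}$$

Here $b$ is the true signal, $\sigma>0$, and $p$ has independent standard normal components. The *node* $z_j=e^{-a_j\Delta t}$ lies in $(0,1]$ when the decay rate $a_j$ is nonnegative. Bradley, Mangasarian and Rosen [5] proposed the parsimonious least norm approximation (PLNA) problem

$$\min_x\ (1-\lambda)\|Ax-b-\sigma p\|_1+\lambda\,\mathrm{card}(x),\qquad \lambda\in[0,1), \tag{2}$$

where $\mathrm{card}(x)$ counts the nonzero elements of $x$. They showed that a smooth concave program yields an exact solution of (2). On an instance of (1) with ten columns, they traced the trade-off between residual and cardinality and compared it with that of a combinatorial search.

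We determine how far this trade-off can be improved by any algorithm and any supply of exponential columns. Define

$$\mathcal E_k=\inf\{\|Ax-p\|_1 \mid \mathrm{card}(x)\le k,\ n\ge1,\ z_1,\dots,z_n\in(0,1]\}, \tag{3}$$

and define $\mathcal E_k^*$ in the same way with arbitrary real nodes. It is enough to study pure noise. If $b$ is a sum of $k_0\le k$ decaying exponentials, the best $k$-term residual of $b+\sigma p$ lies between $\sigma\mathcal E_{k+k_0}$ and $\sigma\mathcal E_{k-k_0}$.

Put $\kappa=\sqrt{2/\pi}$ and let $t\ge1$. Our principal result (Theorem 4.3 below) is that, with probability at least $1-e^{-t}$,

$$|\mathcal E_{m-s}-\kappa s|\le C\sqrt{s\,(t+\log^3 2s)}\qquad\text{for all } s=1,\dots,m. \tag{4}$$

Neither $m$ nor $n$ appears on the right. Because the trade-off is nearly a straight line, problem (2) has a sharp threshold in $\lambda$ for matrices of rank $m$ and sparse signals (Theorem 4.4). We also find the order of the exponent in the probability of a very small residual (Theorem 4.6), and the number of terms that exact interpolation needs (Corollary 4.7).

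The closest earlier results concern exact interpolation. By the classical work of Prony and Sylvester, $\lceil m/2\rceil$ complex nodes suffice for generic data. With real nodes, the question is that of the real Waring rank of a binary form of degree $m-1$. Blekherman [2], proving a conjecture of Comon and Ottaviani [6], showed that every rank from $\lceil m/2\rceil$ to $m-1$ occurs on an open set. Thus genericity alone gives no lower bound above $\lceil m/2\rceil$, and these results do not say which ranks are likely. For approximate fitting with a fixed matrix, the usual analysis pays $\log\binom nk$ for the choice of columns, as in [14]. That cost is unbounded in (3).

Our approach has two parts. We first show that, among subspaces of a given dimension, coordinate subspaces give the smallest 1-norm residual in the sense of Laplace transforms (Theorem 2.1). This is a relative of Vaaler's cube section theorem [17]. Its limiting case bounds the volume of a projection of the cross-polytope, a question studied in [1, 10]. We claim no novelty for that case, or for comparing cone by cone, which is in the spirit of Rogers [15].

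We then show that the subspaces spanned by real exponentials have very small covers (Theorem 3.2). Matching moments and Fourier transforms is an idea taken from the covers of Poisson binomial distributions in [7, 8], which correspond to codimension one and nodes of one sign. We need every codimension, with precise dependence on it. Our dyadic expansions are those of multipole methods [9], and the treatment of endpoints uses the idea behind incomplete polynomials [11].

We end with notation and the facts used without proof. A prime denotes transposition, a dot denotes differentiation, and $\mathbf 1$ is a vector of ones. We assume $m\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. The orthogonal projector onto a subspace $W$ is $P_W$, and $d(W,\tilde W)=\|P_W-P_{\tilde W}\|$ in operator norm. This equals the largest distance from a unit vector of either subspace to the other subspace.

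* **(F1)** [16] The function $\nu(t)=e^{-t^2/2}/\int_t^\infty e^{-u^2/2}du$ satisfies $0<\dot\nu<1$ and $\ddot\nu=\nu\,((\nu-t)^2+\dot\nu-1)>0$ on $R$.
* **(F2)** [13, 12] Marginals of log-concave densities are log-concave. A continuous log-concave density $f$ on $[0,\infty)$ has nondecreasing hazard rate, and hence mean at most $1/f(0)$.
* **(F3)** [3] Let a polynomial of degree at most $s$ be bounded by 1 in absolute value on an interval $I$. Its derivative is bounded by $2s^2/|I|$ on $I$ (Markov). Within distance $\delta|I|$ of $I$, the polynomial is bounded by $\min\{(2+4\delta)^s,e^{2s\sqrt\delta}\}$ (Chebyshev).
* **(F4)** [4] A 1-Lipschitz function of a standard normal vector exceeds its mean by more than $a\ge0$ with probability at most $e^{-a^2/2}$.

## 2 The Fixed Subspace Problem

Let $U$ be a matrix with $s$ orthonormal rows, and define the norm

$$\|y\|_U=\min\{\|r\|_1\mid Ur=y\},\qquad y\in R^s .$$

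If the rows of $U$ span $W\subset R^m$, then $\|Up\|_U$ is the 1-norm distance from $p$ to $W^\perp$, and $Up$ is standard normal.

**Theorem 2.1 Coordinate Subspaces Give the Least Residual** *If $\gamma$ is standard normal in $R^s$ and $t\ge0$, then*

$$\mathbb E\,e^{-t\|\gamma\|_U}\le\big(\mathbb E\,e^{-t|\gamma_1|}\big)^s .$$

**Proof** The unit ball of $\|\cdot\|_U$ is the convex hull of the columns of $U$ and their negatives. Triangulate its boundary without adding vertices. The cones over the simplices partition $R^s$ up to a null set. Each cone has the form $\{Dr\mid r\ge0\}$, where $D$ is nonsingular and consists of $s$ different columns of $U$ with signs. On this cone $\|Dr\|_U=\mathbf 1'r$. The matrix $H=D'D$ satisfies $0\prec H\preceq I$. Put

$$Z_H(t)=\int_{r\ge0}e^{-r'Hr/2-t\mathbf 1'r}\,dr .$$

The expectation of $e^{-t\|\gamma\|_U}$ conditional on the cone is $Z_H(t)/Z_H(0)$. It suffices to bound this by $Z_I(t)/Z_I(0)$.

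Fix $t\ge0$. Let $r$ have density proportional to the integrand above, and let $\mu=\mathbb E r$. The derivative of $\log Z_H(t)$ is $-\mathbf 1'\mu$. When $H=I$, every component of $\mu$ equals $\mu_0:=\nu(t)-t>0$. It therefore suffices to prove

$$\sum_{i=1}^s(\mu_i-\mu_0)\ge0. \tag{5}$$

Let $B=I-H$. Since $e^{r'Br/2}$ is the moment generating function of $N(0,B)$, the law of $r$ is a marginal of the joint law proportional to

$$e^{-r'r/2-(t\mathbf 1-\xi)'r}\,dr\,N(0,B)(d\xi),\qquad r\ge0 .$$

Given $r$, the vector $\xi$ has law $N(Br,B)$, so $a:=\mathbb E\xi=B\mu$. Given $\xi$, the variable $r_i$ is a truncated normal with mean $\nu(t-\xi_i)-t+\xi_i$ and density $\nu(t-\xi_i)$ at zero. Let $h_i$ be the marginal density of $r_i$ at zero, and let $d_i=\mu_i-a_i$. Then

$$h_i=\mathbb E\,\nu(t-\xi_i),\qquad d_i=h_i-t .$$

Put $v=1-\dot\nu(t)$. By (F1), $0<v<\mu_0^2$ and $\nu$ lies above its tangent at $t$. Together with (F2), this gives

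$$d_i\ge\mu_0-\dot\nu(t)a_i,\qquad \mu_i-\mu_0\ge va_i,\qquad d_i\le h_i\le1/\mu_i. \tag{6}$$

We claim that

$$a_id_i\le\frac{\mu_0}{v}(\mu_i-\mu_0). \tag{7}$$

If $a_i(d_i-\mu_0)\le0$, then $a_id_i\le\mu_0a_i$, and (7) follows from the second inequality of (6). By the first inequality, this case includes $a_i\le0$. In the remaining case $a_i>0$ and $d_i>\mu_0$. Then $\mu_i-\mu_0>a_i$ and $d_i\le1/\mu_i<1/\mu_0<\mu_0/v$, so (7) holds again.

Finally, $\sum_ia_id_i=\mu'B(I-B)\mu\ge0$. Summing (7) gives (5). $\square$

It follows that

$$\Pr(\|\gamma\|_U\le a)\le\Psi_s(a):=\inf_{t\ge0}e^{ta}\big(\mathbb E e^{-t|\gamma_1|}\big)^s. \tag{8}$$

The function $\Psi_s$ is nondecreasing. Since $\mathbb Ee^{-t|\gamma_1|}\le\min\{e^{-\kappa t+t^2/2},\kappa/t\}$, we have for $a,\varepsilon>0$

$$\Psi_s(\kappa s-a)\le e^{-a^2/(2s)},\qquad \Psi_s(\varepsilon s)\le(3\varepsilon)^s. \tag{9}$$

## 3 The Covering Problem

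Identify $f\in R^m$ with the polynomial $\sum_if_iz^i$, so that $\|f\|_2^2=\frac1\pi\int_0^\pi|f(e^{\mathrm i\theta})|^2d\theta$. Fix $1\le s\le m$. The orthogonal complement of the columns belonging to $m-s$ distinct real nodes consists of the polynomials that vanish at those nodes. It can be written as

$$W=\{z^\ell q(z)g(z)\mid g\text{ real},\ \deg g<s\},\qquad q(z)=\prod_j(1-u_jz^{\chi_j}). \tag{10}$$

Here $(u_j,\chi_j)=(z_j,-1)$ for the $\ell$ nodes with $|z_j|\le1$, and $(u_j,\chi_j)=(1/z_j,1)$ for the others. We call $\sum_j|u_j|$ the *mass* of $W$. For fixed $m,s,\ell$, let $\mathcal W(N)$ be the family of these subspaces with mass at most $N$. Decaying exponentials always have $\ell=m-s$.

In this section $x$ denotes $\cos\theta$, and $\omega$ is the measure $dx/\sqrt{1-x^2}$ on $[-1,1]$. For $g\neq0$ write

$$|q|^2=w(x)=\prod_j(1+u_j^2-2u_jx),\qquad |g|^2=G(x),\qquad F=wG .$$

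Then $\log w$ is concave on $[-1,1]$, and $G$ is a polynomial of degree less than $s$. Let $w^*$ and $F^*$ be the maxima of $w$ and $F$ on $[-1,1]$. Let $x^*$ maximize $w$, and define the intervals

$$I_T=\{x\in[-1,1]\mid w(x)\ge e^{-T}w^*\}.$$

We shall use the following comparison. If $J\subset I\subset[-1,1]$ are intervals with $|J|=\delta|I|$, then

$$\omega(J)\ge\tfrac{\delta}{3}\,\omega(I),\qquad\text{and}\qquad \omega(J)\le2\sqrt\delta\,\omega(I)\ \text{ if $\delta\le\tfrac12$ and $J$ contains an endpoint of $I$.} \tag{11}$$

Indeed, let $S=\max_I(1-x^2)$. At relative position $\tau\in[0,1]$ in $I$, concavity gives $S\min\{\tau,1-\tau\}\le1-x^2\le S$. Integration gives (11).

**Lemma 3.1 Localization** *If $T\ge10s$, then*

$$F^*\omega(I_T)\le CT^3\int F\,d\omega,\qquad \int_{[-1,1]\setminus I_T}F\,d\omega\le Ce^{-T/2}F^*\omega(I_T).$$

**Proof** Let $x_1$ maximize $F$, and let $J$ be the convex hull of $x_1$ and $I_T$. On $J$ we have $w\ge e^{-T}w(x_1)$. By concavity, $w\ge w(x_1)/e$ on $J_1=x_1+(J-x_1)/T$. Hence $0\le G\le eG(x_1)$ on $J_1$. By Markov's inequality, $G\ge G(x_1)/2$ on a subinterval of $J_1$ of length $|J|/(4eTs^2)$. There $F\ge F^*/(2e)$, and (11) gives the first assertion.

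Now suppose that $w(x)=e^{-\tau s}w^*$ with $\tau\ge10$. By concavity, $x^*+(x-x^*)/\tau\in I_s$, so $x$ is within $(\tau-1)|I_s|$ of $I_s$. On $I_s$ we have $G\le e^sF^*/w^*$. Chebyshev's inequality gives

$$F(x)\le(4\tau e^{1-\tau})^sF^*\le e^{-\tau s/2}F^* .$$

Thus $F\le e^{-jT/2}F^*$ outside $I_{jT}$ for $j\ge1$. Concavity and (11) give $\omega(I_{(j+1)T})\le3(j+1)\omega(I_T)$. Summing over $j$ proves the second assertion. $\square$

**Theorem 3.2 Small Covers for Spans of Real Exponentials** *Let $N\ge2$ and $L\ge\log2s$. Then $\mathcal W(N)$ can be partitioned into at most*

$$N^C\exp\big(CL^2\log(2+s/L)\big) \tag{12}$$

*classes of diameter at most $e^{-L}$.*

**Proof** Put $K=\lceil C_0L\rceil$ and $T=10\max\{s,K\}$. Let $\eta$ be the largest power of $1/2$ not exceeding $c_0(K/T)^3$. The constant $c_0$ is chosen small in Step 2, and $C_0$ is then chosen large. Since $T\le5Ke^L$, any fixed power of $T$ is at most $e^{K/4}$ for large $C_0$. In particular, we may assume $e^{-2K}<\eta$.

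We attach to each $q$ a short record that nearly determines $W$.

*Step 1: The interval.* Suppose that $x^*\ge0$. On $[-1/2,1)$, the factors of $w$ with $u_j\ge0$ are nonincreasing, and the others have logarithmic derivative at most $3|u_j|$. Hence $[x^*-1/(3N),x^*]\subset I_T$. The case $x^*<0$ is symmetric, so $|I_T|\ge1/(3N)$ in both cases.

Round the endpoints of $I_T$ outward to multiples of $1/\lceil6N\rceil$. This gives one of $O(N^2)$ intervals $I=[x_0-h,x_0+h]\subset[-1,1]$, and $|I|\le2|I_T|$. In the coordinate $\xi=(x-x_0)/h$,

$$\frac{w(x)}{w(x_0)}=\prod_j(1-\rho_j\xi),\qquad \rho_j=\frac{2u_jh}{1+u_j^2-2u_jx_0}. \tag{13}$$

Every factor is nonnegative on $I$, so $|\rho_j|\le1$. In this coordinate $I_T$ has center $\xi_1\in[-\frac12,\frac12]$ and half-length $h_1\ge\frac12$. Dividing the product of the values of $w$ at the ends of $I_T$ by the square of its value at the center gives

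$$e^{-2T}\le\prod_j\Big(1-\frac{h_1^2\rho_j^2}{(1-\rho_j\xi_1)^2}\Big)\le\exp\Big(-\frac19\sum_j\rho_j^2\Big).$$

This bound and concavity yield

$$\sum_j\rho_j^2\le18T,\qquad \Big|\frac{d\log w}{d\xi}(\xi_1)\Big|\le2T. \tag{14}$$

*Step 2: The endpoints.* Call the endpoint $\xi=\pm1$ *crowded* if at least $K$ indices satisfy $\pm\rho_j>1-\eta$. We claim that $F\le e^{-K}F^*$ at the points of $I$ within $\xi$-distance $\eta$ of a crowded endpoint.

Consider $\xi=1$, the other case being symmetric, and use the variable $y=1-\xi$. Write $w=w_1w_2$, where $w_1$ is a product of $K$ factors $1-\rho_j+\rho_jy$ with $\rho_j>1-\eta$. Each such factor has logarithmic derivative at most $1/y$, and lies between $y$ and $y+\eta$ when $0\le y\le1$. By (14) and the concavity of $\log w_2$,

$$d\log w_2/dy\ge-2T-2K\ge-3T\quad\text{on }(0,\tfrac12].$$

Put $a=2e^3\eta$ and $Y=K/(3T)$, so that $a/Y\le6e^3c_0(K/T)^2$. For $y_0\in[0,\eta]$ and $y\in[a,Y]$ we have

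$$w_1(y_0)\le e^{-3K}w_1(y),\qquad w_2(y_0)\le e^Kw_2(y).$$

If $c_0$ is small, Chebyshev's inequality gives $G(y_0)\le e^K\max_{[a,Y]}G$. Taking $y$ to maximize $G$ on $[a,Y]$ proves the claim.

Define the *core* $I^\circ$ by removing from $I$ a piece of $\xi$-length $\eta$ at each crowded endpoint, and a piece of $\xi$-length $e^{-2K}$ at each uncrowded endpoint. The claim, (11) and Lemma 3.1 show that, for every $g$,

$$\int_{[-1,1]\setminus I^\circ}F\,d\omega\le CT^3e^{-K}\int F\,d\omega. \tag{15}$$

*Step 3: The phase.* Let $\psi(\theta)$ be a continuous argument of $q(e^{\mathrm i\theta})$ on $(0,\pi)$, and let $\theta_0=\arccos x_0$. Differentiation gives $\dot\psi=\frac12\sum_j\chi_j(1-\Pi_j)$, where

$$\Pi_j(\theta)=\frac{1-u_j^2}{1+u_j^2-2u_j\cos\theta}=\frac{\Pi_j(\theta_0)}{1-\rho_j\xi}.$$

Put $\Omega=\omega(I)$, $\beta_j=\chi_j\Omega\,\Pi_j(\theta_0)$ and $\Gamma=\sum_j(\chi_j\Omega-\beta_j)$. Then

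$$2\Omega\dot\psi=\Gamma-\sum_j\beta_j\Big(\frac1{1-\rho_j\xi}-1\Big). \tag{16}$$

We have $\int_0^\pi\Pi_j\,d\theta\le\pi$, and $\Pi_j\ge\Pi_j(\theta_0)/2$ on an arc of length $\Omega$. Hence $|\beta_j|\le2\pi$. Moreover,

$$|\rho_j|+|\chi_j\Omega-\beta_j|\le C|u_j| .$$

For $|u_j|\le\frac12$ this follows from the defining formulas. For $|u_j|>\frac12$ it holds because the left side is bounded. Thus $\sum_j|\rho_j|+|\Gamma|\le CN$.

*Step 4: The record.* Partition the range $[-1,1]$ of the $\rho_j$ into the central block $[-\frac12,\frac12]$, the blocks $\pm(1-2\delta,1-\delta]$ for $\delta=\frac14,\frac18,\dots,\eta$, and the two end blocks $\pm(1-\eta,1]$. There are $O(\log(2+s/L))$ blocks. Call a block *regular* unless it is the end block at an uncrowded endpoint.

For a regular block with midpoint $\bar\rho$ and half-length $r$, write $\rho_j=\bar\rho+r\tau_j$ and $\zeta=r\xi/(1-\bar\rho\xi)$. On the core, $|\zeta|\le\frac12$ and $1-\bar\rho\xi\ge\eta$. Define the moments $S_n=\sum\tau_j^n$ and $V_n=\sum\beta_j\tau_j^n$, summing over the indices of the block. Since $1-\rho_j\xi=(1-\bar\rho\xi)(1-\tau_j\zeta)$,

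$$\begin{aligned}
\sum\log(1-\rho_j\xi)&=S_0\log(1-\bar\rho\xi)-\sum_{n\ge1}S_n\zeta^n/n,\\
\sum\beta_j\Big(\frac1{1-\rho_j\xi}-1\Big)&=\frac{V_0\bar\rho\xi+\sum_{n\ge1}V_n\zeta^n}{1-\bar\rho\xi}.
\end{aligned} \tag{17}$$

For the central block, $S_0$ and $V_0$ do not contribute, and $|S_1|,|V_1|\le CN$. By (14), all remaining moments of all blocks are at most $CT$ in absolute value.

The record of $q$ consists of:

* the interval $I$ and the list of its crowded endpoints;
* $\Gamma$, $\psi(\theta_0)$ modulo $2\pi$, and the contributing moments with $n\le2K$ of every regular block, each rounded to precision $e^{-K}$;
* the list of the fewer than $K$ pairs $(\rho_j,\beta_j)$ in each irregular block, rounded to precision $e^{-5K}$.

Three of the rounded numbers have $O(Ne^K)$ possible values. There are $O(K\log(2+s/L))$ others, each with at most $e^{CK}$ possible values. The number of records is therefore bounded by (12).

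*Step 5: The diameter.* Let $q$ and $\tilde q$ have the same record. Rescale both by positive constants to have modulus one at $e^{\mathrm i\theta_0}$.

On the core, their expressions (17) differ by at most $T^Ce^{-K}$, because the unrecorded tails are $O(T4^{-K}/\eta)$. Each term of an irregular block differs by at most $Ce^{-K}$, because $1-\rho_j\xi\ge e^{-2K}$ on the core. Apply (13) to the moduli, and integrate (16) from $\theta_0$ over an arc of length at most $\Omega$. This gives $|\tilde q/q-1|\le T^Ce^{-K}$ on the core.

Applying (15) to both $q$ and $\tilde q$, we obtain for every $g$

$$\|qg-\tilde qg\|_2\le T^Ce^{-K/2}\big(\|qg\|_2+\|\tilde qg\|_2\big).$$

For large $C_0$ the factor $T^Ce^{-K/2}$ is at most $e^{-L}/3$. The two norms on the right are then within a factor of two of each other, and $d(W,\tilde W)\le e^{-L}$. $\square$

The next lemma is what removes all dependence on $m$ for decaying exponentials.

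**Lemma 3.3 Decaying Exponentials of Large Mass** *Let $N\ge(10s)^6$. The subspaces (10) with nodes in $(0,1]$ and mass in $(N/2,N]$ can be partitioned into at most $CN^2$ classes of diameter at most $CN^{-1/4}$. Every vector $f$ in such a subspace satisfies $\|f\|_\infty\le CN^{-1/5}\|f\|_2$.*

**Proof** Here $w^*=w(-1)$ and

$$\frac{w(x)}{w^*}=\prod_j\Big(1-\frac{2u_j(1+x)}{(1+u_j)^2}\Big)\le e^{-N(1+x)/4}.$$

Apply Lemma 3.1 with $T=N^{1/6}$. All but a fraction $C/N$ of $\|qg\|_2^2$ comes from the arc $\theta=\pi+\varphi$, $|\varphi|\le CN^{-5/12}$. On this arc, Taylor's formula gives

$$\log\frac{q(e^{\mathrm i\theta})}{q(-1)}=\sum_j\log\frac{1+u_je^{-\mathrm i\varphi}}{1+u_j}=\mathrm ia_1\varphi+a_2\varphi^2+O(N|\varphi|^3),$$

with $a_1,a_2$ real and of absolute value at most $N$. Classify the subspaces by the integer parts of $a_1$ and $a_2$. Within a class, the normalized functions $q/q(-1)$ have ratios $1+O(N^{-1/4})$ on the arc. The diameter bound follows as in Step 5.

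Each coefficient of $f$ is bounded by the mean of $|f|$ on the unit circle. The Cauchy–Schwarz inequality, applied on and off the arc, bounds this mean by $C(N^{-5/24}+N^{-1/2})\|f\|_2$. $\square$

**Lemma 3.4 Continuity of the Projected Noise** *Let $N\ge2$ and $R\ge1$. With probability at least $1-e^{-R}$, all $W,\tilde W\in\mathcal W(N)$ satisfy*

$$\|(P_W-P_{\tilde W})p\|_2\le C\,d(W,\tilde W)^{1/2}\big(s+\sqrt{R+\log N}\big).$$

**Proof** We use standard chaining [4]. By Theorem 3.2, for each integer $n\ge0$ there is an $e^{-n}$-net $\mathcal N_n\subset\mathcal W(N)$ with $\log|\mathcal N_n|\le C\log N+C(n+s)^2$. A difference of two of our projectors has rank at most $2s$. By (F4) and a union bound, with probability at least $1-e^{-R}$,

$$\|(P_W-P_{\tilde W})p\|_2\le Ce^{-n}\big(n+s+\sqrt{R+\log N}\big)$$

for all $n$ and all pairs in $\mathcal N_n\times(\mathcal N_n\cup\mathcal N_{n+1})$ at distance at most $3e^{-n}$.

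Given an arbitrary pair at distance in $(e^{-n-1},e^{-n}]$, approximate both members in $\mathcal N_n,\mathcal N_{n+1},\dots$ and sum the resulting telescoping series. The same bound follows with a larger $C$. Since $ne^{-n}\le Ce^{-n/2}$, the lemma is proved. $\square$

## 4 Application to the Corrupted System

Let $\mathrm{res}(W)$ be the 1-norm distance from $p$ to $W^\perp$. Unused nodes can be added freely. Hence $\mathcal E_{m-s}$ and $\mathcal E^*_{m-s}$ are the infima of $\mathrm{res}(W)$ over the subspaces (10) with the permitted nodes. We treat small and large mass separately.

**Lemma 4.1 Residuals at Bounded Mass** *Let $N\ge2$, $R\ge1$, $L\ge\log2s$ and $0\le a\le s$. Put $\Delta=Ce^{-L/2}(s+\sqrt{R+\log N})$. The probability that some $W\in\mathcal W(N)$ has $\mathrm{res}(W)\le a$ is at most*

$$e^{-R}+N^C\exp\big(CL^2\log(2+s/L)\big)\,\Psi_s(a+a/s+2s\Delta). \tag{18}$$

**Proof** Fix a representative of each class of Theorem 3.2, and assume the event of Lemma 3.4. Suppose that $P_W(p-r)=0$ with $\|r\|_1\le a$. Let the rows of $U$ be an orthonormal basis of the representative $\tilde W$ of $W$. Then $y=U(p-r)$ satisfies

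$$\|y\|_2=\|(P_{\tilde W}-P_W)(p-r)\|_2\le\Delta .$$

The matrix $\hat U=[\sqrt s\,U\ \ I]/\sqrt{s+1}$ also has orthonormal rows. From $Up=Ur+y$ we get

$$\|Up\|_{\hat U}\le\sqrt{1+1/s}\,\|r\|_1+\sqrt{s+1}\,\|y\|_1\le a+a/s+2s\Delta .$$

Apply (8) to each representative and take a union bound. $\square$

**Lemma 4.2 Residuals at Large Mass** *There is a constant $C_1$ with the following property. If $s\ge40$ and $N_1\ge(2s)^{C_1}$, then with probability at least $1-2/N_1$, every $W$ with nodes in $(0,1]$ and mass above $N_1$ has $\mathrm{res}(W)>s$.*

**Proof** Consider the masses in $(N/2,N]$, where $N=2^jN_1$ and $j\ge1$. If $\mathrm{res}(W)\le s$, the last assertion of Lemma 3.3 gives $\|P_Wp\|_2\le CsN^{-1/5}$. Fix a representative of each class of that lemma, and apply Lemma 3.4 with $R=\log N$. Outside an event of probability $1/N$, the representative $\tilde W$ of $W$ satisfies

$$\|P_{\tilde W}p\|_2\le CsN^{-1/5}+CN^{-1/8}(s+\sqrt{\log N})\le N^{-1/10},$$

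provided that $C_1$ is large. For a fixed representative this has probability at most $N^{-s/10}\le N^{-4}$. The total probability for this range of masses is at most $1/N+CN^{-2}\le2/N$. Sum over $j$. $\square$

### 4.1 The Trade-off Between Residual and Cardinality

**Theorem 4.3 Best Possible Residual at Every Cardinality** *For each $t\ge1$, the bounds (4) hold with probability at least $1-e^{-t}$. The same is true of $\mathcal E^*_{m-s}$ if $t$ is replaced by $t+\log m$ on the right side of (4).*

**Proof** Let $m-s$ distinct positive nodes tend to zero. Then $W$ converges to the span of the last $s$ coordinate vectors. Hence

$$\mathcal E^*_{m-s}\le\mathcal E_{m-s}\le\sum_{i=m-s}^{m-1}|p_i|. \tag{19}$$

Fix $s$ and $R\ge1$. By (F4), the sum exceeds $\kappa s+\sqrt{2sR}$ with probability at most $e^{-R}$.

For the lower bound, put

$$a=\kappa s-2-C_2\sqrt{s(R+\log^32s)}$$

with $C_2$ large. We may assume $a>0$, which forces $s\ge40$ and $R\le s$. Take $N=e^R(2s)^{C_1}$. By Lemma 4.2, masses above $N$ contribute at most $2e^{-R}$ to $\Pr(\mathcal E_{m-s}<a)$.

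In Lemma 4.1 take $L=C\log2s$, with $C$ so large that $2s\Delta\le1$. By (9), the bound (18) is at most

$$e^{-R}+\exp\big((C-C_2^2/2)(R+\log^32s)\big)\le2e^{-R}.$$

The total failure probability for this $s$ is at most $5e^{-R}$. Taking $R=t+2\log3s$ and summing over $s$ proves (4).

For arbitrary real nodes, take $N=m$, which bounds every mass, and $R=t+2\log3s+\log m$. The same argument applies without Lemma 4.2, with an additional union bound over the at most $m$ values of $\ell$. $\square$

### 4.2 The Threshold of the PLNA Problem

Put $\mu=\lambda/((1-\lambda)\sigma)$. The value $\mu=\kappa$ corresponds to

$$\lambda^*=\frac{\kappa\sigma}{1+\kappa\sigma},$$

which is about $0.444$ when $\sigma=1$.

**Theorem 4.4 Jump in the Cardinality of Exact PLNA Solutions** *For every $\delta>0$ there is a constant $C_\delta$ such that, for each $t\ge1$, the following holds with probability at least $1-e^{-t}$. Let $A$ be any matrix (1) with nodes in $(0,1]$, let $b=A\bar x$ with $\mathrm{card}(\bar x)\le k_0$, and let $x$ solve (2).*

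*(i) If $\mu\le\kappa-\delta$ and $A$ has rank $m$, then $\mathrm{card}(x)\ge m-C_\delta(k_0+t)$.*

*(ii) If $\mu\ge\kappa+\delta$, then $\mathrm{card}(x)\le C_\delta\big(k_0+\sqrt{m(t+\log^32m)}\big)$.*

**Proof** Assume (4) and let $k=\mathrm{card}(x)$. Divide the objective of (2) by $(1-\lambda)\sigma$. Its value at $x$ is then at least $\mathcal E_{k+k_0}+\mu k$.

In case (i), interpolation with $m$ columns has value at most $\mu m$. Put $s=m-k-k_0$. There is nothing to prove if $s\le0$. Otherwise (4) gives

$$\delta s\le\kappa k_0+C\sqrt{s(t+\log^32s)},$$

and therefore $s\le C_\delta(k_0+t)$.

In case (ii), the value at $\bar x$ is at most $\mathcal E_0+\mu k_0$. Hence (4) gives

$$(\mu-\kappa)k\le(\mu+\kappa)k_0+C\sqrt{m(t+\log^32m)} .$$

Divide by $\mu-\kappa\ge\delta$. $\square$

### 4.3 Small Residuals and Exact Interpolation

We begin with the construction that shows our bounds to be sharp.

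**Lemma 4.5 Saving $s$ Terms** *Suppose that $y\in R^m$ has $2s$ consecutive entries with*

$$\Big|y_{\ell+i}-\frac1{i+1}\Big|<144^{-s},\qquad i=0,\dots,2s-1. \tag{20}$$

*Then $y$ is a combination of $m-s$ columns with positive nodes. If $\ell=m-2s$, the nodes can be taken in $(0,1)$.*

**Proof** For $\deg f<2s$ put $\Phi(f)=\sum_if_iy_{\ell+i}$. Expand $f$ in the shifted Legendre polynomials on $[0,1]$. The $n$th expansion coefficient is at most $(2n+1)\int_0^1|f|$ in absolute value, and the $n$th polynomial has coefficient 1-norm at most $6^n$. Hence

$$\|f\|_1\le4s^236^s\int_0^1|f|\le144^s\int_0^1|f| .$$

By (20), $\Phi(f)>0$ whenever $f\ne0$ is nonnegative on $[0,1]$.

In particular, the matrix $(\Phi(z^{i+j}))_{0\le i,j<s}$ is positive definite. So there is a unique monic $h$ of degree $s$ with $\Phi(hg)=0$ for all $g$ of degree less than $s$. It has $s$ simple zeros in $(0,1)$, since otherwise some such $g\neq0$ would make $hg$ nonnegative on $[0,1]$.

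For $\delta>0$ put

$$v_\delta(z)=\prod_{j=1}^{\ell}(z-j\delta)\prod_{j=1}^{m-2s-\ell}(1-j\delta z),$$

which tends to $z^\ell$ as $\delta\to0$. Consider the equations $y'(v_\delta h_\delta z^i)=0$, $0\le i<s$, for a monic $h_\delta$ of degree $s$. They are linear, and nonsingular at $\delta=0$. They therefore have a solution $h_\delta\to h$.

For small $\delta$, the polynomial $v_\delta h_\delta$ has degree $m-s$ and has $m-s$ distinct positive zeros. These all lie in $(0,1)$ if $\ell=m-2s$. The vector $y$ is orthogonal to the corresponding subspace (10), so it lies in the span of the corresponding columns. $\square$

For $y=p$ and a fixed $\ell$, the event (20) has probability at least $(c\,144^{-s})^{2s}\ge e^{-Cs^2}$.

**Theorem 4.6 Probability of a Small Residual** *There is a constant $s_0$ with the following property. Let $s_0\le s\le m$, $0\le\varepsilon\le e^{-10}$ and $\Lambda=\min\{s,\log(1/\varepsilon)\}$. Then*

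$$\Pr(\mathcal E_{m-s}\le\varepsilon s)\le e^{-cs\Lambda},\qquad \Pr(\mathcal E^*_{m-s}\le\varepsilon s)\le m^Ce^{-cs\Lambda}.$$

*If $2s\le m$, the first probability is also at least $e^{-Cs\Lambda}$.*

**Proof** Choose $c_1,c_2$ small and then $s_0$ large. Put

$$\Lambda_1=\min\{c_1s,\log(1/\varepsilon)\},\qquad a=2se^{-\Lambda_1},\qquad R=c_2s\Lambda_1,\qquad N=e^R(2s)^{C_1}.$$

Then $\Lambda_1\ge\max\{10,c_1\Lambda\}$, $\varepsilon s<a\le s$ and $R+\log N\le Cs^2$. In Lemma 4.1 take $L=2\Lambda_1+C\log2s$, so that $2s\Delta\le se^{-\Lambda_1}$. By (9), the last factor in (18) is at most $(15e^{-\Lambda_1})^s\le e^{-s\Lambda_1/2}$.

The logarithm of the covering factor in (18) is at most

$$Cc_2s\Lambda_1+C\Lambda_1^2\log(2+s/\Lambda_1)+C\log^32s\le s\Lambda_1/4 .$$

The last inequality uses $\Lambda_1/s\le c_1$ and the fact that $u\log(2+1/u)\to0$ as $u\to0$. Adding the bound of Lemma 4.2, we obtain

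$$\Pr(\mathcal E_{m-s}\le\varepsilon s)\le3e^{-R}+e^{-s\Lambda_1/4}\le e^{-cs\Lambda}.$$

The bound for $\mathcal E^*_{m-s}$ is trivial if $\log m>s^2$. Otherwise repeat the argument with $N=m$, and sum over $\ell$.

For the lower bound, suppose first that $\log(1/\varepsilon)\le s$. The last $s$ samples all have absolute value at most $\varepsilon$ with probability at least $(\varepsilon/3)^s$, and then (19) applies. If $\log(1/\varepsilon)>s$, use Lemma 4.5 with $\ell=m-2s$. $\square$

**Corollary 4.7 Fewest Exponentials That Interpolate Noise** *Let $m-D$ be the least number of columns with nodes in $(0,1]$ whose span contains $p$. Define $D^*$ in the same way with either all positive nodes or all real nodes. Then*

$$e^{-Cs^2}\le\Pr(D\ge s)\le e^{-cs^2}\quad\text{for } s_0\le s\le m/2,$$

*and with probability at least $1-C/m$,*

$$c\sqrt{\log m}\le D^*\le C\sqrt{\log m}.$$

**Proof** Both upper bounds follow from Theorem 4.6 with $\varepsilon=0$. The lower bound for $D$ follows from Lemma 4.5. For $D^*$, apply that lemma to $\lfloor m/2s\rfloor$ disjoint windows. The events (20) for these windows are independent, so

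$$\Pr(D^*<s)\le\exp\big(-\lfloor m/2s\rfloor e^{-Cs^2}\big).$$

This is at most $C/m$ for $s=\lceil c\sqrt{\log m}\,\rceil$ with $c$ small. $\square$

### 4.4 Observations

1. The lower bound in (4) holds on a single event for all matrices of decaying exponentials and all $x$. It therefore applies to the successive linearization algorithm, the 1-norm method and the combinatorial search of [5], and to any method that also optimizes the decay rates.

2. The straight line in (4) does not hold for general dictionaries. At $k=\lceil m/2\rceil$, the best real exponentials leave a residual of about $0.40m$. The $m$ columns of the identity matrix leave about $0.16m$, because they can erase the largest samples. Complex exponentials leave no residual.

3. By [5, Theorem 2.1], the smooth problem has a solution that also solves (2) for a sufficiently large smoothing parameter. Theorem 4.4 applies to that solution. Part (i) needs at least $m$ distinct nodes, so it does not conflict with the experiments of [5], where $n=10$ and $m=26$.

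4. Let $d=m-1$. The column with node $z$ corresponds to the power $(X+zY)^d$, and $Y^d$ is a limit of multiples of such powers. Theorem 4.6 and Corollary 4.7 therefore show that the binary form $\sum_i\binom di p_iX^{d-i}Y^i$ has real Waring rank $d-\Theta(\sqrt{\log d})$ with probability $1-O(1/d)$. For this Gaussian ensemble, this locates the likely ranks within the range found in [2].

## 5 Conclusion

For equally spaced samples and Gaussian white noise, the best trade-off between 1-norm residual and cardinality over all decaying exponentials has been determined to first order. It is a straight line along which each term removes $\sigma\sqrt{2/\pi}$ of the residual, and no enlargement of the dictionary or improvement of the search changes it. For a sparse signal and a dictionary of rank $m$, an exact PLNA solution uses almost $m$ columns below the threshold $\lambda^*$ and $o(m)$ columns above it.

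These results concern the residual of the observed system rather than the error in the recovered signal. We have not determined the best power of the logarithm in (4), the best bound in Theorem 4.4(ii), or the constants in Corollary 4.7.
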